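\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Freq}{\mathsf{P}}
\newcommand{\Bias}{\mathsf{B}}
\newcommand{\early}{\mathcal{E}}
\newcommand{\late}{\mathcal{L}}

\title{Rationally Biased Learning: How Often and How Much}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian who chooses optimally between a safe and a risky option may
abandon the risky one although it is objectively better. De Lara's Biased
Learning Theorem says that she then overestimates the probability of the bad
outcome. We determine how often this happens and how large the error is, up
to constant factors, uniformly in the discount factor and in the true
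probability. The result covers a class of priors containing all beta
distributions. For a patient learner, we also obtain exact equivalents and
limit laws. In any fixed environment, patience makes the bias rare but
maximal: given that the learner stops, her estimate of the probability of the
bad outcome tends to one.
\end{abstract}

\section{Introduction}

A customer who has had a few bad meals in a good restaurant stops going
there, and so never corrects her opinion. A customer who has been lucky in a
bad restaurant returns and finds out. This asymmetry is known as the hot
stove effect \cite{DenrellMarch,Denrell}, and statisticians meet it in the
sign of the bias of adaptively collected data \cite{Shin}.

Rationality does not remove it. An optimal discounted learner can settle
forever on an inferior option \cite{Rothschild,BrezziLai}. De Lara
\cite{DeLara} considers a decision-maker (DM) with a beta prior on the
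probability of a bad outcome. The true value~$p$ of this probability lies
below the critical value~$c$ at which the risky and safe options break even.
His \emph{Biased Learning Theorem} states that either the DM experiments
forever and learns~$p$, or she stops with an estimate at least equal to~$c$.
It adds that the probability of stopping decreases to zero with~$p$. The
theorem leaves two questions open.
\begin{itemize}
\item \emph{How often does the bias occur?} No rate is given in~$p$, and the
role of the discount factor is not described.
\item \emph{How large is it?} The only information is the lower bound $c-p$.
\end{itemize}

Related work gives partial answers to the first question. Fudenberg and
He~\cite{FudenbergHe} prove, in a much more general setting, that the
normalized regret of an optimal learner vanishes with patience, uniformly in
the true parameter. Failure probabilities of myopic agents are bounded
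in~\cite{Banihashem}. Fan and Glynn~\cite{FanGlynn} find tail exponents for
the regret of asymptotically optimal bandit algorithms. Li and
Liu~\cite{LiLiu} find error exponents for costly sampling with finitely many
states.

Here we answer both questions for the exactly optimal DM. We give upper and
lower bounds that match up to constants, simultaneously for all discount
factors and all $p<c$. As the discount factor tends to one, we also identify
three limit laws for the mistaken estimate. We are not aware of earlier
results of either kind for this problem.

Sect.~\ref{sec:model} recalls the model. Sect.~\ref{sec:results} states the
two theorems, which Table~\ref{tab} summarizes. Sect.~\ref{sec:discussion}
discusses their meaning and their limits. All proofs are in
Appendix~\ref{app}.

\section{A model of optimal experimentation with a safe option}
\label{sec:model}

We describe the problem in~\S\ref{ss:problem} and the optimal behavior
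in~\S\ref{ss:states}. Apart from the wider class of priors, the setting is
that of~\cite{DeLara}, and the facts in this section are classical.

\subsection{The decision problem}
\label{ss:problem}

\subsubsection*{Outcomes and payoffs}

Let $X_t=1$ if the $t$-th outcome is bad and $X_t=0$ if it is good, and let
$S_t=X_1+\dots+X_t$. Under $\PP_\theta$, the $X_t$ are independent with
mean~$\theta$. At stage $t=0,1,\dots$ the DM either avoids or experiments.
If she avoids, she earns $U_\alpha$ and observes nothing. If she experiments,
she observes $X_{t+1}$ and earns $U^{\mathtt B}$ or $U^{\mathtt G}$
accordingly, where $U^{\mathtt B}<U_\alpha<U^{\mathtt G}$. Payoffs are
discounted by $\rho\in(0,1)$. We set
\[
c=\frac{U^{\mathtt G}-U_\alpha}{U^{\mathtt G}-U^{\mathtt B}},\qquad
v=c(1-c),\qquad \eps=1-\rho,\qquad L=\log(1/\eps).
\]

\subsubsection*{Prior}

Throughout, the prior $\pi_0$ on $\theta$ has a density $f$ which is
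continuous and positive on $(0,1)$ and satisfies
\begin{equation}\label{prior}
f(\theta)\sim A(1-\theta)^{b-1}\quad\text{as }\theta\uparrow1,
\qquad\text{for some }A,b>0 .
\end{equation}
Every beta prior $\beta(n_0^{\mathtt B},n_0^{\mathtt G})$ of \cite{DeLara}
qualifies, with $b=n_0^{\mathtt G}$. The DM maximizes her expected discounted
payoff under $\PP^{\pi_0}=\int\PP_\theta\,\pi_0(d\theta)$.

\subsection{Risky and prudent states}
\label{ss:states}

A \emph{state} $(n,i)$ records $i$ bad outcomes in $n$ experiments. It
determines a posterior~$\pi$, with mean $\hat p=\hat p(n,i)$. We call the
state \emph{risky} if the optimal value under $\pi$ exceeds $U_\alpha/\eps$,
and \emph{prudent} otherwise. By \cite[\S2.2]{DeLara} (see also
\cite{BerryFristedt}), it is optimal to experiment until
\[
\tau=\inf\{t\ge0:(t,S_t)\text{ is prudent}\}
\]
and to avoid ever after. This is the optimal DM of~\cite{DeLara}. We write
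$\hat p_t=\hat p(t,S_t)$.

Let $\sigma\ge1$ be a stopping time, possibly infinite, of a fresh sequence
of outcomes. Experimenting $\sigma$ times and then avoiding yields, over
permanent avoidance, the gain $(U^{\mathtt G}-U^{\mathtt B})J(\sigma)/\eps$,
where
\begin{equation}\label{J}
J(\sigma)=\int(c-\theta)\,\alpha(\theta)\,\pi(d\theta),\qquad
\alpha(\theta)=\EE_\theta[1-\rho^\sigma]\in[\eps,1].
\end{equation}
So a state is risky if and only if $J(\sigma)>0$ for some such~$\sigma$.
Finally, let
\[
m=\min\{n\ge0:(n,n)\text{ is prudent}\}
\]
be the length of the initial run of bad outcomes that makes the DM stop. The
condition $m\ge1$ says that she experiments at least once.

\begin{proposition}\label{pr:basic}
\quad
\begin{enumerate}[a)]
\item If $(n,i)$ is risky, so is $(n+1,i)$.
\item Every prudent state satisfies $i\ge m$ and $\hat p>c$.
\item The integer $m$ is finite, and it stays bounded when $\rho$ stays away
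from~$1$. We have $m\ge1$ for $\rho$ close to~$1$.
\end{enumerate}
\end{proposition}

\section{Frequency and size of the overestimation bias}
\label{sec:results}

From now on, outcomes are drawn from $\PP_p$ with $0<p<c$, so that the risky
option is objectively better. We study
\[
\Freq=\PP_p(\tau<\infty)\qquad\text{and}\qquad
\Bias=\EE_p[\hat p_\tau-p\mid\tau<\infty]
\]
as functions of $\rho$ and of the gap $\delta=c-p$. Uniform estimates are
given in~\S\ref{ss:uniform} and limit laws in~\S\ref{ss:limits}. The notation
$x\asymp y$ means that $x/y$ lies between two positive constants.

\subsection{Estimates for all environments prone to risk-taking}
\label{ss:uniform}

\begin{theorem}[Sharp Biased Learning Theorem]\label{th:main}
For every $\rho\in(0,1)$ such that $m\ge1$, and every $p\in(0,c)$,
\begin{align}
\Freq&\asymp\frac{\eps}{\eps+\delta^2}\,\Big(\frac pc\Big)^{m}\,
(1+\delta L)^{2-b}\,\Big(\delta+\frac1{\log(2+\delta L)}\Big)^{b},
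\label{mainP}\\
\Bias&\asymp\min\Big\{1,\ \sqrt\eps+\delta\log\Big(1+\frac{\delta^2}{\eps}\Big)\Big\}.
\label{mainB}
\end{align}
The constants depend only on the prior and on~$c$.
\end{theorem}

The integer $m$ does not depend on~$p$. It is explicit up to rounding.

\begin{proposition}\label{pr:m}
Let $\omega=\log(1/c)$ and
\[
m^*=\frac1\omega\Big(L+(b-2)\log\frac L\omega
+\log\frac{c^2f(c)}{A\,\Gamma(b)}\Big).
\]
As $\rho\to1$, we have $m^*-o(1)\le m\le m^*+1+o(1)$. In particular,
$c^m\asymp\eps L^{2-b}$.
\end{proposition}

For fixed $\rho$, the theorem of~\cite{DeLara} gives $\Freq\to0$ as $p\to0$,
and \eqref{mainP} gives the exact order~$p^m$. Likewise, \eqref{mainB}
replaces the inequality $\Bias\ge\delta$ by the exact order of~$\Bias$.

On $\{\tau=\infty\}$, we have $\hat p_t\to p$ almost surely, because the
prior has full support \cite{DiaconisFreedman}. The unconditional long-run
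bias is therefore $\Freq\Bias$. Since $(p/c)^m\le e^{-m\delta}$ and $L=O(m)$,
estimate \eqref{mainP} implies $\Freq=O(\eps/(\eps+\delta^2))$. Together
with \eqref{mainB}, this gives $\Freq\Bias=O(\sqrt\eps)$. That order is
reached at $\delta=\sqrt\eps$, so that
\[
\sup_{0<p<c}\Freq\,\Bias\asymp\sqrt{1-\rho}\qquad\text{as }\rho\to1 .
\]

\subsection{Limit laws for a patient decision-maker}
\label{ss:limits}

Let $K(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, and set
\[
I(x)=K(x,c),\qquad g(x)=\frac{x-c}{v\,I(x)}\quad(c<x\le1).
\]

\begin{theorem}[Three forms of the bias]\label{th:limits}
Let $\rho\to1$, and let $p\in(0,c)$ be fixed or vary with~$\rho$. The limits
of random variables below are taken under $\PP_p(\,\cdot\mid\tau<\infty)$.
\begin{enumerate}[a)]
\item \emph{Maximal bias.} If $\delta L\to\infty$, then $\hat p_\tau\to1$ in
probability, and
\[
\Freq\asymp p^m(1+k_*)^b,\qquad\text{where }
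k_*=\frac1{\delta\log(\delta L)} .
\]
Moreover, $\Freq\sim p^m$ if and only if $\delta\log L\to\infty$. In that
case, with conditional probability tending to one, the DM stops at stage~$m$
without having seen a good outcome.
\item \emph{Intermediate bias.} If $\delta L\to x\in(0,\infty)$, then
\[
\Freq\sim\eps L^2\,\frac v{f(c)}\int_c^1f(\theta)\,g(\theta)^3
e^{-xg(\theta)}\,d\theta ,
\]
and $\hat p_\tau$ converges in law to the density on $(c,1)$ proportional to
$fg^3e^{-xg}$.
\item \emph{Logarithmically amplified bias.} If $\delta L\to0$ and
$\delta^2/\eps\to\infty$, then
\[
\Freq\sim\frac{2v\eps}{\delta^2},\qquad
\Bias\sim2\delta\log(\delta^2/\eps),
\]
and $(\hat p_\tau-p)/\big(\delta\log(\delta^2/\eps)\big)$ converges in law to
the density $4y^{-3}e^{-2/y}$ on $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|}
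\hline
Gap $\delta=c-p$ & Probability $\Freq$ & Estimate when learning stops\\
\hline\hline
$\delta\gg1/\log L$ & $\sim p^m$ & $\hat p_\tau\to1$, no good outcome seen\\
\hline
$\delta\gg1/L$ & $\asymp p^m(1+k_*)^b$ & $\hat p_\tau\to1$\\
\hline
$\delta\sim x/L$ & $\sim\text{constant}\times\eps L^2$ & spread over $(c,1)$\\
\hline
$\sqrt\eps\ll\delta\ll1/L$ & $\sim2v\eps/\delta^2$ &
$\Bias\sim2\delta\log(\delta^2/\eps)$\\
\hline
$\delta=O(\sqrt\eps)$ & $\asymp1$ & $\Bias\asymp\sqrt\eps$\\
\hline
\end{tabular}
\caption{The bias of a patient DM in an environment prone to
risk-taking}\label{tab}
\end{table}

A fixed $p$ falls under the first row. Hence, with constants that now depend
on~$p$,
\begin{equation}\label{fixed}
\Freq\sim p^m\asymp\big(\eps L^{2-b}\big)^{\log p/\log c},
\qquad \Bias\to1-p .
\end{equation}
The exponent $\log p/\log c$ already appears in Fan and
Glynn~\cite{FanGlynn}. There it governs, on a logarithmic scale, the regret
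tail of the KL-UCB algorithm for Bernoulli arms. It arises as the infimum of
$K(q,p)/K(q,c)$ over $q>c$, approached as $q\to1$. For the optimal DM,
\eqref{fixed} adds the logarithmic factor and shows that a single sequence of
outcomes carries asymptotically all the probability.

\section{Discussion}
\label{sec:discussion}

\subsection{Patience and extreme beliefs}

One might expect a DM who stops by mistake to hold an estimate just
above~$c$. Theorem~\ref{th:limits} shows that a patient DM does not, unless
the two options are nearly tied. She stops only when she finds it very
unlikely that the risky option is better. The required evidence may come
from a long and mildly unfavorable sample, or from a short and disastrous
one. When $p<c$, each additional observation is a chance for the truth to
show, and the short sample is by far the more probable.

\subsection{Robustness and limits of the results}

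The prior plays a different role in each case of Theorem~\ref{th:limits}. In
case~a), the orders of magnitude depend on it through the exponent~$b$
in~\eqref{prior} and through~$m$. In case~b), its whole shape on $(c,1)$
matters. In case~c), it disappears from the limits.

We do not compute the constants in Theorem~\ref{th:main}, and we do not claim
that they are uniform in~$c$. In the second and fifth rows of
Table~\ref{tab}, we obtain the order of $\Freq$ but no equivalent. Also, the
regimes are separated by logarithms, so the limit laws may be poor
approximations at moderate discount factors.

\subsection{Conclusion}

The frequency of the rational overestimation bias and its size respond to
patience in opposite ways. In a fixed environment prone to risk-taking, the
fraction of optimal learners who give up vanishes as $\rho\to1$. Those who do
give up come to regard the bad outcome as almost certain, however rare it is.

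\appendix
\section{Technical results and proofs}
\label{app}

We first locate the prudent states (\S\ref{a:basic}--\S\ref{a:exit}), and
then compute the probability of reaching them
(\S\ref{a:measure}--\S\ref{a:main}). The first step is a tool. It is in the
line of the boundary asymptotics of Chang and Lai~\cite{ChangLai},
Lerche~\cite{Lerche} and Russo~\cite{Russo}, and the use of one-sided
likelihood ratio tests to find the threshold constant comes from
Lorden~\cite{Lorden}. In the second step, the change of measure to a mixture
and the treatment of the overshoot follow Lai and
Siegmund~\cite{LaiSiegmund}.

The letter $C$ denotes positive constants that depend only on $f$ and~$c$.
Limits are taken along sequences of discount factors, states and values
of~$p$.

\subsection{Proof of Proposition~\ref{pr:basic}}
\label{a:basic}

a) This is the stay-with-a-winner rule \cite{BJK}. We have
$(c-\theta)(1-\theta)=(1-c)(c-\theta)+(c-\theta)^2$. Hence, if $J(\sigma)>0$,
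then $J(\sigma)$ stays positive when $\pi$ is reweighted by $1-\theta$.

b) If $i<m$, then $(i,i)$ is risky, and so is $(n,i)$ by~a). Suppose that
$\hat p\le c$. Let $\sigma=2$ if the first outcome is good, and $\sigma=1$
otherwise. The same identity gives
$J(\sigma)\ge\eps\rho\int(c-\theta)^2\pi(d\theta)>0$, so the state is risky.

c) By \eqref{J}, a risky state satisfies
$\int(c-\theta)^+d\pi>\eps\int(\theta-c)^+d\pi$. At the state $(n,n)$, these
two integrals tend to $0$ and $1-c$ as $n\to\infty$. This proves the first
two claims. Next, fix $N$ with $\hat p(N,0)<c$. Let $\sigma=\infty$ if
$S_N=0$, and $\sigma=N$ otherwise. At the initial state, $J(\sigma)$ tends to
$\int(c-\theta)(1-\theta)^Nd\pi_0>0$ as $\rho\to1$. \qed

\subsection{Estimates on the posterior}

To a state $(n,i)$ with $n\ge1$ we attach
\[
k=n-i,\qquad q=i/n,\qquad u=q-c,\qquad D=nu,\qquad z=u\sqrt n,
\]
\[
\Lambda=\frac{c^i(1-c)^k}{\int\theta^i(1-\theta)^kd\pi_0},\qquad
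r=\int(c-\theta)^+\pi(d\theta),\qquad
R=\frac{r\,I(q)}{\eps\,u}\quad(\text{if }u>0).
\]
For $y>0$, we write $L_y=\log(y^2/\eps)$. The function $I(x)/(x-c)^2$ is
continuous and positive on $[c,1]$, with value $1/(2v)$ at~$c$. Let
$Z(s,q)=\int e^{-sK(q,\theta)}d\pi_0$, so that $\Lambda=e^{-nI(q)}/Z(n,q)$.
The log-likelihood is concave, with derivative $D/v$ at~$c$. Therefore
\begin{equation}\label{tangent}
\pi(d\theta)\le\Lambda f(\theta)\,e^{D(\theta-c)/v}\,d\theta .
\end{equation}

\begin{lemma}\label{le:post}
For $q\ge c/2$ and real $s\ge1/2$,
\begin{equation}\label{laplace}
Z(s,q)\asymp s^{-b}\big(1+s(1-q)\big)^{b-1/2},\qquad
\int e^{n(\theta-q)^2}\pi(d\theta)\le C .
\end{equation}
For integers $0\le j\le n/2$,
\begin{equation}\label{few}
\PP^{\pi_0}(n-S_n=j)\asymp(j+1)^{b-1}n^{-b},\qquad
\PP^{\pi_0}(n-S_n\le j)\asymp(j+1)^{b}n^{-b}.
\end{equation}
Prudent states satisfy $q\ge c/2$ as soon as $n\ge C$. For $n\ge1$, they
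satisfy
\begin{equation}\label{prudent}
c<\hat p\le q+C/\sqrt n,\qquad \int(\theta-c)^+d\pi\le u^++C/\sqrt n .
\end{equation}
Finally, as $z\to+\infty$, we have, for $j=1,2,3$,
\begin{gather}
\int_0^c(c-\theta)^j\pi(d\theta)\sim j!\,\Lambda f(c)\,(v/D)^{j+1},
\label{moments}\\
R\sim f(c)v^2\,\frac{I(q)}{u^2}\,\frac{\Lambda}{\eps nD}
\asymp\frac{u^2}{\eps}\,z^{-3}\Big(\frac{k+1}n\Big)^{1/2-b}e^{-nI(q)},
\label{R}\\
\log R=L_u-nI(q)+O(\log z).\label{logR}
\end{gather}
\end{lemma}

\begin{proof}
For the weight $(1-\theta)^{b-1}$ in place of $f$, the estimate of $Z$ is
Stirling's formula for a beta integral. The two weights are comparable on
$[c/4,1)$. By Pinsker's inequality $K(q,\theta)\ge2(q-\theta)^2$, the
interval $(0,c/4)$ contributes $O(e^{-sc^2/8})$ for either weight. This
proves the estimate for large~$s$, and it is clear for bounded~$s$. Pinsker's
inequality also bounds the second integral in \eqref{laplace} by
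$Z(n/2,q)/Z(n,q)\le C$. For $k\le n/2$ we have
$\binom nkq^i(1-q)^k\asymp(k+1)^{-1/2}$, which gives \eqref{few}.

Since $\hat p(n,i)$ increases with~$i$, \eqref{laplace} yields
$\hat p\le\max(q,c/2)+C/\sqrt n$ at every state. Prudent states have
$\hat p>c$, hence $q\ge c/2$ for large~$n$. Then \eqref{prudent} follows from
\eqref{laplace}, after enlarging $C$ to cover small~$n$.

For \eqref{moments}, note that $D\to\infty$. By \eqref{tangent}, the interval
$(0,c/2)$ contributes at most $\Lambda e^{-cD/(2v)}$. On $[c/2,c]$, put
$\theta=c-vy/D$. The posterior density there equals
$\Lambda f(\theta)e^{-y+O(y^2/z^2)}$ and is at most $C\Lambda e^{-y}$, so
dominated convergence applies. The case $j=1$ and \eqref{laplace}
give~\eqref{R}. Either $q\le(1+c)/2$ and $k+1\asymp n$, or $q>(1+c)/2$ and
$n\asymp z^2$. In both cases \eqref{logR} follows.
\end{proof}

\subsection{The threshold between risky and prudent states}

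The next lemma gives a necessary condition for prudence. We say that a
stopping time is \emph{monotone} if it is a nonincreasing function of
each~$X_t$. Its law is then stochastically nonincreasing in~$\theta$.

\begin{lemma}\label{le:twophase}
At a prudent state with $n\ge1$, for every monotone $\sigma'\ge1$ and every
integer $N\ge\max(1,D^2)$,
\[
r\,\PP_c(\sigma'=\infty)\le\frac{C\Lambda}N
+\eps\int(\theta-c)^+\,\EE_\theta[\sigma'\wedge N]\,\pi(d\theta).
\]
\end{lemma}

\begin{proof}
Let $\sigma=\infty$ if $\sigma'>N$ and $S_N\le cN$, and let
$\sigma=\sigma'\wedge N$ otherwise. By monotonicity and Hoeffding's
inequality,
\begin{align*}
\alpha(\theta)&\ge\PP_c(\sigma'=\infty)-e^{-2N(\theta-c)^2}
&&\text{for }\theta<c,\\
\alpha(\theta)&\le\eps\,\EE_\theta[\sigma'\wedge N]+e^{-2N(\theta-c)^2}
&&\text{for }\theta>c.
\end{align*}
Insert these bounds in $J(\sigma)\le0$. Since $Dy/v\le Ny^2+1/(4v^2)$ for all
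real~$y$, \eqref{tangent} shows that the exponential terms contribute at most
$C\Lambda\int|\theta-c|e^{-N(\theta-c)^2}d\pi_0\le C\Lambda/N$.
\end{proof}

In the other direction, no strategy can behave very differently under two
close parameters.

\begin{lemma}\label{le:harnack}
For every $\sigma\ge1$ and $x,y\in(0,1)$,
\[
\eps\,\alpha(y)\le\alpha(x)\Big(\sqrt\eps+\sqrt{\min\{1,K(x,y)\}}\Big)^2 .
\]
\end{lemma}

\begin{proof}
If $K(x,y)\ge1$, this follows from $\eps\le\alpha\le1$. Otherwise, let
$G\ge1$ be an independent time with $\PP(G>t)=\rho^t$. Then
$\alpha(\theta)=\PP_\theta(G\le\sigma)=\eps\,\EE_\theta[\sigma\wedge G]$, and
the event $\{G\le\sigma\}$ is determined at time $\sigma\wedge G$. By Wald's
identity, the divergence between the laws of the observations up to that time
is $K(x,y)\EE_x[\sigma\wedge G]$. The data processing inequality and the
Hellinger lower bound on $K$ give
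\[
\big(\sqrt{\alpha(y)}-\sqrt{\alpha(x)}\big)^2
\le K\big(\alpha(x),\alpha(y)\big)\le K(x,y)\,\alpha(x)/\eps .\qedhere
\]
\end{proof}

For $w\in(c,1)$ and $h\ge0$, define
\[
\ell^w_t=S_t\log\frac wc+(t-S_t)\log\frac{1-w}{1-c},\qquad
T^w_h=\inf\{t\ge1:\ell^w_t>h\}.
\]
These stopping times are monotone. Let $H$ be the value of $\ell^w$ at
$T^w_0$, and set
\[
\kappa(w)=\frac{\EE_wH}{1-\EE_we^{-H}},\qquad\kappa(c)=1,\qquad
\kappa(1)=\frac{\omega}{1-c}.
\]
Since $0<H\le\omega$ and $y/(1-e^{-y})$ is increasing, we have
$1\le\kappa(w)\le\kappa(1)$. The following is a form of the classical
optimality of one-sided likelihood ratio tests.

\begin{lemma}\label{le:sprt}
For $w\in(c,1]$ and $\sigma\ge1$, we have
$I(w)\,\EE_w\sigma\ge\kappa(w)\,\PP_c(\sigma=\infty)$. For $w<1$, equality
holds at $\sigma=T^w_0$.
\end{lemma}

\begin{proof}
We may assume $\EE_w\sigma<\infty$. If $w=1$, then $\sigma$ takes a finite
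value~$j$ on the all-bad sequence, and
$\PP_c(\sigma=\infty)\le1-c^j\le j(1-c)$.

Let $w<1$. Then $\PP_c(\sigma=\infty)=1-\EE_we^{-\ell^w_\sigma}$, and the
equality follows from Wald's identity. Let $\Phi(s)$ be the supremum of
$s\PP_c(\sigma=\infty)-\EE_w\sigma$ over stopping times $\sigma\ge0$. This
function is nonnegative, nondecreasing and $1$-Lipschitz. It vanishes for
$s\le1$ and is positive for large~$s$, so its zero set is an interval
$(0,s^*]$.

Now $s-\Phi(s)$ is the value of the Markov problem of minimizing
$\EE_w[\sigma+se^{-\ell^w_\sigma}]$. With a unit cost per step and a
nonnegative terminal cost, the first entrance into the stopping set is
optimal \cite[Chap.~4 and~5]{CRS}. For $s>s^*$, this is the first $t$ with
$\ell^w_t\ge\log(s/s^*)$, which decreases to $T^w_0$ as $s\downarrow s^*$. By
dominated convergence, $s^*\PP_c(T^w_0=\infty)=\EE_wT^w_0$. Thus
$s^*=\kappa(w)/I(w)$, and $\Phi(s^*)=0$ is the claimed inequality.
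\end{proof}

\begin{proposition}\label{pr:threshold}
Consider a sequence of discount factors and states with $z\to\infty$,
$\eps n\le1$ and $q\to w\in[c,1]$. If the states are prudent, then
$\limsup R\le\kappa(w)$. If they are risky, then $\liminf R\ge\kappa(w)$.
\end{proposition}

\begin{proof}
By \eqref{laplace}, the set $Q=\{x:|x-q|\le u/\sqrt z\}$ has posterior
probability at least $1-Ce^{-z}$.

\emph{Prudent states.} Apply Lemma~\ref{le:twophase} with
$N=\lceil zD^2\rceil$, so that $\Lambda/N=o(r)$ by \eqref{moments}. Let
$q^-=q-u/\sqrt z$. The values $\theta<q^-$ contribute at most
$CuNe^{-z}\le Cz^5e^{-z}/u$ to the integral. For the others, we use
monotonicity and \eqref{prudent}. Multiplying by $I(q)/(\eps u)$, we get
\[
R\,\big(\PP_c(\sigma'=\infty)-o(1)\big)
\le(1+o(1))\,I(q)\,\EE_{q^-}\sigma'+o(1).
\]
We choose $\sigma'$ according to~$w$.
\begin{itemize}
\item If $w=c$, take $\sigma'=T^q_h$ with $h>0$ fixed. Then
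$\PP_c(\sigma'=\infty)\ge1-e^{-h}$. Under $\PP_{q^-}$, the steps of $\ell^q$
are $o(1)$ and have mean $I(q)-I'(q)u/\sqrt z\sim I(q)$. Wald's identity gives
$\limsup R\le h/(1-e^{-h})$. Let $h\downarrow0$.
\item If $c<w<1$, take $\sigma'=T^w_0$. The polynomials
$\PP_x(\sigma'>t)\le\PP_x(\ell^w_t\le0)$ decay exponentially in~$t$,
uniformly for $x$ near~$w$. Hence $\EE_{q^-}\sigma'\to\EE_w\sigma'$, and
Lemma~\ref{le:sprt} concludes.
\item If $w=1$, take $\sigma'=T^{w'}_0$ with $c<w'<1$. By monotonicity,
$\limsup R\le\kappa(w')I(1)/I(w')\le\kappa(1)I(1)/I(w')$. Let $w'\uparrow1$.
\end{itemize}

\emph{Risky states.} Let $\nu(dy)=(c-y)^+\pi(dy)/r$. By \eqref{moments}, this
probability measure satisfies $\int(c-y)^j\nu(dy)=O(D^{-j})$ for $j=1,2$. At
each state, there is a $\sigma\ge1$ such that
\begin{equation}\label{risky}
r\int\alpha\,d\nu>\int(x-c)^+\alpha(x)\,\pi(dx).
\end{equation}

Suppose that $w=c$. For $y<c<x$, we have
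\[
\min\{1,K(x,y)\}\le I(x)+C(c-y)(x-y).
\]
Indeed, this follows by integrating $\partial_yK=(y-x)/(y(1-y))$ if
$y\ge c/2$, and it is trivial otherwise. Now $1/D=u/z^2$ and
$\eps\le u^2/z^2$. So Lemma~\ref{le:harnack} and Minkowski's inequality give
$\eps\int\alpha\,d\nu\le(1+o(1))I(q)\alpha(x)$, uniformly for $x\in Q$.
Inserting this in \eqref{risky} yields $R\ge1-o(1)$.

Suppose that $w>c$, and take a subsequence along which
$R\to R_\infty<\infty$. For each~$N$, there are finitely many stopping times
bounded by~$N$. By diagonal extraction, there is thus a stopping time
$\bar\sigma\ge1$ such that, for each~$N$, eventually
$\sigma\wedge N=\bar\sigma\wedge N$. Then
\[
\alpha(y)\le\PP_y(\bar\sigma\ge N)+\eps N,\qquad
\alpha(x)\ge\eps\rho^N\,\EE_x[\bar\sigma\wedge N].
\]
We have $\eps\le1/n\to0$, while $\nu$ and $\pi$ converge weakly to point
masses at $c$ and~$w$. So \eqref{risky} gives
$R_\infty\PP_c(\bar\sigma\ge N)\ge I(w)\EE_w[\bar\sigma\wedge N]$. Letting
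$N\to\infty$, we obtain
$R_\infty\PP_c(\bar\sigma=\infty)\ge I(w)\EE_w\bar\sigma>0$.
Lemma~\ref{le:sprt} then gives $R_\infty\ge\kappa(w)$.
\end{proof}

\subsection{Exit states and proof of Proposition~\ref{pr:m}}
\label{a:exit}

An \emph{exit state} is a prudent state $(n,i)$ such that $(n-1,i-1)$ is
risky. By Proposition~\ref{pr:basic}a), $(\tau,S_\tau)$ is an exit state
whenever $1\le\tau<\infty$.

\begin{proposition}\label{pr:exit}
Along exit states with $\eps n\to0$, we have $z\to\infty$,
$c\le\liminf R\le\limsup R\le\kappa(1)$ and $nI(q)\sim L_u$. If moreover
$u\to0$, then $R\to1$.
\end{proposition}

\begin{proof}
By \eqref{prudent}, $z\ge-C$. Suppose that $z$ is bounded along a
subsequence, and let $C'$ denote constants depending on the bound. Then
$\Lambda\ge\sqrt n/C'$ by \eqref{laplace}. By Taylor's formula, the posterior
density is at least $\Lambda/C'$ on $[c-c/(2\sqrt n),c]$, so
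$r\ge\Lambda/(C'n)$. Apply Lemma~\ref{le:twophase} with $\sigma'=\infty$ and
$N=Mn$, where the integer $M$ is large enough that $N\ge D^2$ and
$C\Lambda/N\le r/2$. With \eqref{prudent}, we get
$1/(C'\sqrt n)\le r\le C'\eps\sqrt n$. This contradicts $\eps n\to0$. Hence
$z\to\infty$.

Let primes now refer to the risky state $(n-1,i-1)$. We have $n'\sim n$,
$D'\sim D$ and $\Lambda/\Lambda'=c/\hat p'$. So $R/R'=c/q+o(1)$ by \eqref{R}.
Along any subsequence with $q\to w$, Proposition~\ref{pr:threshold} gives
\[
(c/w)\,\kappa(w)\le\liminf R\le\limsup R\le\kappa(w).
\]
This proves the claims on~$R$. Finally, $nI(q)\asymp z^2$, so \eqref{logR}
gives $nI(q)\sim L_u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:m}]
Let $n_1=\lceil2L/\omega\rceil$. If $k=o(L)$, then $R\to0$ at $(n_1,n_1-k)$
by \eqref{logR}. By Proposition~\ref{pr:threshold},
\begin{equation}\label{n1}
\text{the states $(n_1,n_1-k)$ with $k=o(L)$ are eventually prudent.}
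\end{equation}
So $(m,m)$ is an exit state with $\eps m\to0$, and $m\sim L/\omega$ by
Proposition~\ref{pr:exit}. By \eqref{prior}, $Z(n,1)\sim A\Gamma(b)n^{-b}$.
At $(n,n)$ with $n\in\{m-1,m\}$, \eqref{moments} therefore gives
\[
\frac R{\kappa(1)}=\frac r\eps
\sim\frac{c^2f(c)}{A\Gamma(b)}\,\frac{c^nn^{b-2}}\eps\sim c^{\,n-m^*}.
\]
It remains to apply Proposition~\ref{pr:threshold} to these two states.
\end{proof}

\subsection{Early and late stopping}
\label{a:measure}

Assume $m\ge1$. By Proposition~\ref{pr:exit} and Lemma~\ref{le:post}, there
is $\eta\in(0,1)$, depending only on $f$ and~$c$, such that every exit state
with $\eps n\le\eta$ satisfies
\begin{equation}\label{E}
\begin{gathered}
z\ge3,\qquad L_u\ge2,\qquad|\hat p-q|\le u/2,\qquad\pi([c,c+2u])\ge1/2,\\
R\asymp1,\qquad D\asymp L_u/u,\qquad\Lambda\asymp\eps nD=\eps D^2/u .
\end{gathered}
\end{equation}
Let $\early=\{\tau\le\eta/\eps\}$ and $\late=\{\eta/\eps<\tau<\infty\}$.
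On~$\early$, the symbols $n,k,q,u,\dots$ refer to the state at time~$\tau$.
For $0<p\le c$, the likelihood ratio of $\PP_p$ to $\PP^{\pi_0}$ at that
time is
\begin{equation}\label{W}
W=\Lambda\,e^{-\lambda D-\mu n},\qquad
\lambda=\log\frac{c(1-p)}{p(1-c)}\ge4\delta,\qquad\mu=K(c,p).
\end{equation}
Thus $\EE_p[F;\early]=\EE^{\pi_0}[FW;\early]$ for any function $F$ of the
stopped state. As $\delta\to0$, we have $\lambda\sim\delta/v$ and
$\mu=O(\delta^2)$.

We shall also use two standard facts. By Cauchy--Schwarz, an event $B$
determined by the first $N$ outcomes satisfies
\begin{equation}\label{chi}
\PP_x(B)^2\le\PP_y(B)\exp\frac{N(x-y)^2}{y(1-y)} .
\end{equation}
By Doob's inequalities for the reversed martingale $S_t/t$, for $N>0$ and
$y>x$,
\begin{equation}\label{doob}
\EE_x\sup_{t\ge N}(S_t/t-x)^2\le1/N,\qquad
\PP_x\Big(\sup_{t\ge N}S_t/t\ge y\Big)\le e^{-NK(y,x)} .
\end{equation}

\begin{lemma}\label{le:early}
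\quad
\begin{enumerate}[a)]
\item $\PP^{\pi_0}(\early,\,u\le y)\le Cy$ for all $y>0$.
\item $\EE_p[u;\early]\le C\sqrt\eps$ for $0<p\le c$.
\item $\EE_p[\hat p_\tau-p;\late]\le C\sqrt{\eps\,\PP_p(\late)}$. If
$\delta\ge C\sqrt\eps$, then $\PP_p(\late)\le p^{\delta^2/(C\eps)}$.
\item If $y\in(0,1-c)$ and $y^2/\eps\to\infty$, then $\PP_{c+y}(\early)\to1$,
and $u/y\to1$ in $\PP_{c+y}$-probability.
\end{enumerate}
\end{lemma}

\begin{proof}
a) On this event, $[c,c+2y]$ has posterior probability at least $1/2$. So the
event has probability at most $2\pi_0([c,c+2y])\le Cy$.

b) On $\early$, we have $u\ge\sqrt\eps$ and
$uW\le u\Lambda\le C\eps L_u^2/u^2$. By~a), the range
$2^j\le u/\sqrt\eps<2^{j+1}$ contributes at most $C(j+1)^22^{-j}\sqrt\eps$.
Sum over $j\ge0$.

c) On $\late$, \eqref{prudent} gives
$c<\hat p_\tau\le\sup_{t\ge\eta/\eps}S_t/t+C\sqrt\eps$. The first claim
follows from Cauchy--Schwarz and \eqref{doob}. If $\delta/\sqrt\eps$ is large
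enough, the supremum exceeds $c'=(c+p)/2$ on~$\late$. The divergence
$K(c',p)$ is at least $\delta^2/2$, and also at least
$(c/2)\log(1/p)-\log2$. Hence it is at least $\delta^2\log(1/p)/C$, and
\eqref{doob} gives the second claim.

d) Let $N=\lceil(y^2\eps)^{-1/2}\rceil$, so that $\eps N\to0$ and
$Ny^2\to\infty$. In $\PP_{c+y}$-probability, the state $(N,S_N)$ has
$u\sim y$ and $z^4\sim u^2/\eps\to\infty$. Hence it has $R\to0$,
by~\eqref{logR}. By Proposition~\ref{pr:threshold}, it is prudent with
probability tending to one. Thus $\PP_{c+y}(\early)\to1$.

Fix $M$. The event $\{\tau\le M/y^2\}$ is eventually contained in~$\early$,
and it forces $u\ge y/\sqrt M$ at time~$\tau$. By~b), its
$\PP_c$-probability is at most $C\sqrt{M\eps}/y\to0$. By \eqref{chi}, its
$\PP_{c+y}$-probability also tends to zero. So $\tau y^2\to\infty$ in
probability, and \eqref{doob} gives $u/y\to1$.
\end{proof}

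\subsection{Proof of Theorem~\ref{th:limits}a)}

Let $D_0=(1-c)m$, so that $p^m=c^me^{-\lambda D_0-\mu m}$. By \eqref{E},
\eqref{W} and Proposition~\ref{pr:m}, we have on $\early$
\begin{equation}\label{Wm}
W\asymp p^mL^{b-2}\,nD\;e^{-\lambda(D-D_0)-\mu(n-m)},\qquad n\ge m .
\end{equation}
Stopping with $k=0$ has probability exactly~$p^m$. Since
$\delta^2/\eps\gg L\asymp m$, Lemma~\ref{le:early}c) gives
$\PP_p(\late)=o(p^m)$. It remains to study $\early\cap\{k\ge1\}$.

\emph{The delay caused by good outcomes.} Suppose that $q\ge(1+c)/2$ and
$k\ge1$. Then $n\asymp D\asymp L$. From $R\asymp1$, \eqref{R} and
Proposition~\ref{pr:m}, we get
\[
nI(q)=L+(b-2)\log L+O(k)=m\omega+O(k).
\]
The definition of $I$ gives $nI(q)=n\omega-k\log(L/k)+O(k)$. Hence
$(n-m)\omega=k\log(L/k)+O(k)$. Moreover, $D-D_0=(1-c)(n-m)-k$ and
$k\le CL(1-q)$. So we can fix $\beta\in(0,(1-c)/2)$ such that $q\ge1-\beta$
and $k\ge1$ imply
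\begin{equation}\label{delay}
k\le L/e^2,\qquad n-m\asymp D-D_0\asymp k\log(L/k).
\end{equation}

Put $\phi(j)=\delta j\log(L/j)$. We have $k_*=o(L)$, and eventually
$1\le\phi(k_*)\le2$. The function $\phi(j)/\sqrt j$ increases on $(0,L/e^2]$.
Therefore $\phi(j)\le2$ for $j\le k_*$, and $\phi(j)\ge\sqrt{j/k_*}-1$ for all
$j\le L/e^2$.

\emph{Upper bound for $q\ge1-\beta$.} Let $j\ge1$. If $k<2j$, then fewer than
$2j$ of the first $m$ outcomes are good. By \eqref{few}, this has
$\PP^{\pi_0}$-probability at most $C(j/L)^b$ (the bound is trivial when
$2j>m/2$). With \eqref{Wm} and \eqref{delay}, we obtain
\begin{equation}\label{dyk}
\PP_p(\early,\ q\ge1-\beta,\ j\le k<2j)
\le Cp^m\,j^b\,e^{-\sqrt{j/k_*}/C}.
\end{equation}
The sum of these bounds over $j=1,2,4,\dots$ is at most $Cp^mk_*^b$. For
fixed $\zeta>0$, the terms with $j\ge\zeta L$ add up to $o(p^mk_*^b)$.

\emph{Upper bound for $q<1-\beta$.} Since $L_u\ge2$, we have
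\[
L=L_u+2\log(1/u)\le L_u\big(1+\log(1/u)\big)\le2L_uu^{-1/2}.
\]
Thus $D/L\ge u^{-1/2}/C$ on~$\early$. In particular, $D\ge2D_0$ if $u$ is
below a small constant~$u_0$. For $u\ge u_0$, Proposition~\ref{pr:exit} gives
$D/D_0=g(q)/g(1)+o(1)$ uniformly. The function $g$ is strictly decreasing,
because $I$ is strictly convex and $I(c)=0$. Consequently $D-D_0\ge D/C$
whenever $q<1-\beta$. Since $nD=D^2/u\le CL^2(D/L)^4$, \eqref{Wm} yields
\[
W\le Cp^mL^b(D/L)^4e^{-\delta D/C}\le Cp^mL^be^{-\delta L/C}.
\]
As $L=k_*\,\delta L\log(\delta L)$, we conclude that
$\PP_p(\early,\,q<1-\beta)=o(p^mk_*^b)$. Altogether,
\begin{equation}\label{upper}
p^m\le\Freq\le p^m\big(1+o(1)+Ck_*^b\big).
\end{equation}

\emph{Lower bound.} Suppose that $k_*\ge1$. Then $\delta\to0$, so
$\lambda+\mu\le C\delta$. By \eqref{few}, the event $\{n_1-S_{n_1}\le k_*\}$
has $\PP^{\pi_0}$-probability of order $(k_*/L)^b$. On this event, \eqref{n1}
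gives $\tau\le n_1$, hence $k\le k_*$ and $q\ge1-k_*/m\ge1-\beta$. By
\eqref{Wm}, \eqref{delay} and the bound $\phi\le2$ on $(0,k_*]$, we have
$W\ge p^mL^b/C$ there. So $\Freq\ge p^mk_*^b/C$.

With \eqref{upper}, this proves $\Freq\asymp p^m(1+k_*)^b$ for all values
of~$k_*$. The two upper bounds then show that, conditionally on
$\tau<\infty$, we have $k/L\to0$ in probability. Since $n\ge m\asymp L$, both
$q$ and $\hat p_\tau$ tend to one.

\emph{The equivalent $p^m$.} If $\delta\log L\to\infty$, then $k_*\to0$, and
\eqref{upper} gives $\Freq\sim p^m$. Suppose instead that
$\phi(1)=\delta\log L$ is bounded along a subsequence. Consider the event
that exactly one of the first $n_1$ outcomes is good, and that it is among
the first~$m$. By \eqref{few} and exchangeability, this event has
$\PP^{\pi_0}$-probability of order~$L^{-b}$. On it, $k=1$ and
$W\ge p^mL^be^{-C\phi(1)}/C$. Hence $\Freq/p^m$ stays away from~$1$. \qed

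\subsection{Proof of Theorem~\ref{th:limits}b) and c)}

In both cases, $\delta\to0$ and $\delta^2/\eps\to\infty$. Put
$s=\delta L_\delta$ and $Y=u/s$. By Lemma~\ref{le:early}c),
\begin{equation}\label{latesmall}
\PP_p(\late)=o(\eps/\delta^2),\qquad
\EE_p[\hat p_\tau-p;\late]=o(s\eps/\delta^2).
\end{equation}

\subsubsection*{A common tail bound}

We claim that, for all $y>0$,
\begin{equation}\label{tail}
\PP_p(\early,\ y\le Y<2y)\le C\,\frac\eps{\delta^2}\,\min\{y,y^{-3/2}\}.
\end{equation}
Let $\xi=\delta D$ and $t=\delta/u$. By \eqref{E} and \eqref{W},
\[
W\le C\frac\eps{\delta^2u}\,\xi^2e^{-4\xi},\qquad\xi\asymp tL_u,\qquad
1/Y=tL_\delta,\qquad L_\delta=L_u+2\log t .
\]
If $Y\ge1$, then $L_u=L_\delta+2\log(L_\delta Y)\le CL_\delta Y^{1/4}$, so
$\xi^2\le CY^{-3/2}$. Now let $Y\le1$. If $t\le1$, then
$tL_u\ge1/Y\ge Y^{-1/2}$. If $t>1$, then
$L_\delta\le L_u(1+\log t)\le tL_u$, so again $1/Y\le(tL_u)^2$. In both
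subcases, $\xi^2e^{-4\xi}\le C\xi^{-2}\le CY$. Lemma~\ref{le:early}a) now
gives \eqref{tail}.

\subsubsection*{Case c)}

Here $s\to0$. Let $\varphi$ be continuous, with support in $[1/M,M]$. On
$\early\cap\{1/M\le Y\le M\}$, we have uniformly $u\to0$, $L_u\sim L_\delta$
and $\eps n\asymp\eps L_u/u^2\to0$. Proposition~\ref{pr:exit} and \eqref{R}
give
\[
D\sim\frac{2vL_\delta}u=\frac{2v}{\delta Y},\qquad
\Lambda\sim\frac{2\eps D^2}{f(c)\,v\,u},\qquad\mu n=O(1/L_\delta).
\]
Therefore, uniformly on that event,
\begin{equation}\label{Wc}
W\sim\frac{2v\eps}{\delta^2}\cdot\frac{4Y^{-3}e^{-2/Y}}{f(c)\,s}.
\end{equation}

Let $\psi(y)=4y^{-3}e^{-2/y}\varphi(y)$. The same event has
$\PP^{\pi_0}$-probability $O(s)$. On it, the posterior probability of
$\theta\notin[c,c+2Ms]$ tends to zero uniformly, by \eqref{laplace}. Hence
\[
\frac1s\,\EE^{\pi_0}[\psi(Y);\early]
=\int_0^{2M}f(c+sy)\,\EE_{c+sy}[\psi(Y);\early]\,dy+o(1)
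\longrightarrow f(c)\int_0^\infty\psi(y)\,dy,
\]
by Lemma~\ref{le:early}d) and dominated convergence. With \eqref{Wc}, we get
\[
\frac{\delta^2}{2v\eps}\,\EE_p[\varphi(Y);\early]\longrightarrow
\int_0^\infty\varphi(y)\,4y^{-3}e^{-2/y}\,dy .
\]
By \eqref{tail}, this extends to every continuous $\varphi$ on $(0,\infty)$
with $|\varphi(y)|\le C(1+y)$. The limit density has mass~$1$ and mean~$2$.
Finally, on~$\early$,
\[
(\hat p_\tau-p)/s=Y\big(1+O(1/z)\big)+1/L_\delta\le2Y+1,
\]
and $z\to\infty$ uniformly for $Y\in[1/M,M]$. Together with
\eqref{latesmall}, this proves~c).

\subsubsection*{Case b)}

Here $R$ does not converge to a constant. However, the threshold $\kappa$ and
the overshoot cancel on average.

\begin{lemma}\label{le:overshoot}
For all but countably many $\theta\in(c,1)$, we have
$\EE_\theta[R;\early]\to1$ as $\rho\to1$.
\end{lemma}

\begin{proof}
We use the nonlinear renewal theorem \cite{LaiSiegmund},
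\cite[Theorem~4.1]{Woodroofe}, which reads as follows. Let $\ell_t$ be a
nonarithmetic random walk with finite positive drift and first strict ladder
height~$H$. Let $\xi_t$ be adapted to the walk and \emph{slowly changing}.
This means that $\max_{j\le t}|\xi_j|/t\to0$ in probability and that, for
each $\zeta>0$, there is $\gamma>0$ with
$\PP(\max_{j\le\gamma t}|\xi_{t+j}-\xi_t|>\zeta)<\zeta$ for all~$t$. Then, as
$a\to\infty$, the overshoot of $\ell_t+\xi_t$ at its first passage above~$a$
converges in law to a variable~$O$ with density $\PP(H>y)/\EE H$.

The ratio of the two possible steps of $\ell^\theta$ is a nonconstant
analytic function of~$\theta$. So this walk is nonarithmetic except for
countably many~$\theta$. Let $r_t$ be the value of $r$ at $(t,S_t)$, and let
$G_t=-\log r_t$. Under $\PP_\theta$, Laplace's method shows that
$\sqrt t\,Z(t,S_t/t)\to f(\theta)\sqrt{2\pi\theta(1-\theta)}$ almost surely.
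Also, $tI(S_t/t)=\ell^\theta_t+tK(S_t/t,\theta)$. By \eqref{moments}, almost
surely,
\[
G_t=\ell^\theta_t+\frac{(S_t-t\theta)^2}{2t\theta(1-\theta)}
+\frac32\log t+\text{constant}+o(1).
\]
The quadratic term is slowly changing by Kolmogorov's inequality (see
\cite[Chap.~4]{Woodroofe}). So are $\log t$ and almost surely convergent
sequences. The theorem therefore applies to~$G$.

Let $T(\cdot)$ denote the first passage times of~$G$, and put
$a=\log\big(I(\theta)/(\eps(\theta-c)\kappa(\theta))\big)$. Along almost
every path, the state $(t,S_t)$ has $R\sim\kappa(\theta)e^{a-G_t}$ as
$t\to\infty$, uniformly in~$\eps$.

Fix $\zeta>0$. Almost surely, $T(a+\zeta)$ tends to infinity and is $O(L)$.
By Proposition~\ref{pr:threshold}, the state at that time is prudent for
small~$\eps$. Hence $\tau\le T(a+\zeta)$ and $\eps\tau\to0$. As
$\tau\ge m\to\infty$, the same proposition applied at time~$\tau$ gives
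$\tau\ge T(a-\zeta)$ for small~$\eps$. These three times coincide unless the
overshoot at level $a-\zeta$ is at most~$2\zeta$. Letting $\zeta\downarrow0$,
we see that $G_\tau-a$ converges in law to~$O$. Since $R$ is bounded
on~$\early$,
\[
\EE_\theta[R;\early]\longrightarrow\kappa(\theta)\,\EE e^{-O}
=\kappa(\theta)\,\frac{1-\EE_\theta e^{-H}}{\EE_\theta H}=1 .\qedhere
\]
\end{proof}

Let $\varphi$ be continuous on $[c,1]$ and zero on $[c,c+u_0]$, with $u_0>0$.
On $\early\cap\{u\ge u_0\}$, we have $n=O(L)$, hence $n\sim L/I(q)$ uniformly
by Proposition~\ref{pr:exit}. So $\lambda D=xg(q)+o(1)$ and $\mu n\to0$.
By~\eqref{R},
\[
W\sim\eps L^2\,\frac v{f(c)}\,R\,g(q)^3e^{-xg(q)},
\]
and the right-hand side is $O(\eps L^2)$. On the same event, the posterior
probability of $\theta\le c$ tends to zero uniformly. We may thus restrict
the mixture $\PP^{\pi_0}$ to $\theta>c$. Lemma~\ref{le:early}d),
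Lemma~\ref{le:overshoot} and dominated convergence give
\[
\frac{\EE_p[\varphi(q);\early]}{\eps L^2}\longrightarrow
\frac v{f(c)}\int_c^1\varphi(\theta)f(\theta)g(\theta)^3e^{-xg(\theta)}\,d\theta .
\]
Since $s\to x$, \eqref{tail} shows that
$\PP_p(\early,\,u\le u_0)=O(\eps L^2u_0)$. The limit therefore holds for
every continuous~$\varphi$. On~$\early$, we have
$|\hat p_\tau-q|\le C/\sqrt m\to0$. Together with \eqref{latesmall}, this
proves~b). \qed

\subsection{Proof of Theorem~\ref{th:main}}
\label{a:main}

It suffices to show that every sequence of admissible pairs $(\rho,p)$ has a
subsequence along which \eqref{mainP} and \eqref{mainB} hold, with constants
that may depend on the subsequence. So we may assume that we are in one of
the following cases.

\emph{Case 1: $\eps$ stays away from zero.} Then $L$ and $m$ are bounded, and
we may assume that $m$ is constant. We must show that $\Freq\asymp p^m$ and
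$\Bias\asymp1$. Prudent states have $i\ge m\ge1$. By Lemma~\ref{le:post},
they thus satisfy $n\le Mi$ for some fixed integer~$M$. Hence
\[
p^m\le\Freq\le\sum_{i\ge m}\PP_p(S_{Mi}\ge i)\le\sum_{i\ge m}(2^Mp)^i .
\]
This gives $\Freq\asymp p^m$ for $p\le2^{-M-1}$. For larger~$p$, we use
$\Freq\le1$. Next,
\[
1\ge\Bias\ge\delta+p^m\big(\hat p(m,m)-c\big).
\]
The right-hand side stays away from zero, because $\hat p(m,m)>c$ and
$\delta+p=c$.

\emph{Case 2: $\eps\to0$ and $\delta L\to\infty$.} Since
$c^m\asymp\eps L^{2-b}$, the right-hand side of \eqref{mainP} has order
$p^m(1+k_*)^b$. That of \eqref{mainB} is eventually~$1$. Both estimates
follow from Theorem~\ref{th:limits}a).

\emph{Case 3: $\eps\to0$, $\delta L$ has a finite limit and
$\delta^2/\eps\to\infty$.} Then $(p/c)^m\asymp1$, and the right-hand side of
\eqref{mainP} has order $\eps/\delta^2$. That of \eqref{mainB} has order
$\delta L_\delta$. Both estimates follow from Theorem~\ref{th:limits}b) if
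the limit of $\delta L$ is positive, and from Theorem~\ref{th:limits}c) if it
is zero.

\emph{Case 4: $\eps\to0$ and $\delta=O(\sqrt\eps)$.} We must show that
$\Freq\asymp1$ and $\Bias\asymp\sqrt\eps$. There is $M$ such that
$\PP_{c+M\sqrt\eps}(\early)\ge1/2$ for all small~$\eps$, since otherwise a
diagonal sequence would contradict Lemma~\ref{le:early}d). By \eqref{chi}
with $N=\lfloor\eta/\eps\rfloor$, the probability $\PP_p(\early)$ stays away
from zero. So $\Freq\asymp1$. On~$\early$, we have
$\hat p_\tau-p\ge u/2\ge\sqrt\eps$, which gives the lower bound on~$\Bias$.
Finally, by \eqref{E} and Lemma~\ref{le:early}b) and~c),
\[
\Freq\,\Bias\le\delta+2\,\EE_p[u;\early]+\EE_p[\hat p_\tau-p;\late]
=O(\sqrt\eps),
\]
which gives the upper bound. \qed

\end{document}
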